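\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Real}{\mathrm{Re}\,}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\begin{document}
\title{POD reduced-order Riccati stabilization of infinite-dimensional linear control systems beyond the selfadjoint case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
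Tr\'elat, Wang and Xu proved that a Riccati feedback computed on a Proper Orthogonal Decomposition (POD) model stabilizes the underlying infinite-dimensional system, for a bounded control operator and a selfadjoint generator satisfying suitable spectral assumptions. We extend their theorem to $C_0$ semigroups on Hilbert spaces with admissible, possibly unbounded, control operators. Whenever some compact feedback gives a decay rate better than a prescribed one, so does the POD feedback built from exponentially weighted snapshots of sufficiently many generic adjoint trajectories. The POD rank may be any integer between the number of unstable modes of the weighted dynamics and the dimension spanned by the snapshots. The sampling may be irregular, but must be fine and long enough, and the state weight in the Riccati equation must be small enough. For snapshots of the system itself, we show on a damped wave equation that the method can fail at any given rank. We then prove that it succeeds at large rank if the control operator is bounded and the closed span of the trajectories contains the unstable adjoint modes, under assumptions on the generator that allow for damped wave equations.
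\end{abstract}

\textbf{Keywords:} Feedback stabilization, Proper Orthogonal Decomposition, Riccati equation, non-selfadjoint operators, damped wave equation, boundary control.

\medskip

\textbf{AMS subject classifications:} 93D15, 93B11, 93C25, 49N10, 35L05.

\section{Introduction and main results}

A linear system with finitely many unstable modes can be stabilized by acting on these modes alone, provided that they are controllable and that one can compute them (see \cite{Triggiani}). An alternative is to solve a Riccati equation on a Galerkin space. For parabolic equations this is justified along sequences of spaces that approximate the whole energy space (see \cite{BanksKunisch}, and \cite{NatarajanPaunonen} for recent results with unbounded input and output operators). Proper Orthogonal Decomposition (POD) offers much smaller Galerkin spaces, extracted from snapshots of a few trajectories. At a fixed rank, however, these spaces have no such approximation property.

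Tr\'elat, Wang and Xu \cite[Theorem 1]{TWX} showed that the Riccati feedback of a POD model may nevertheless stabilize the full system. In their theorem the generator is selfadjoint, its unstable eigenvalues are positive, simple and finite in number, the rest of the dynamics is exponentially stable, the control operator is bounded, and the snapshots are equally spaced. A notable feature is that the number $\ell$ of unstable modes need not be known, since every rank $m\geq\ell$ works. They singled out non-normal generators, and damped wave equations in particular, as a major open problem. They also asked about unbounded control operators, prescribed decay rates and irregular sampling.

For non-normal systems, the closest results we know of are finite-dimensional. The unstable subspace is estimated from one trajectory in \cite{HuWiermanQu, ZhangNakahiraQu}, where stabilization requires a condition on the coupling between the stable and unstable parts. Werner and Peherstorfer \cite{WernerPeherstorfer} and Toso, Ye and Anderson \cite{TosoYeAnderson} avoid this condition by working with the unstable subspace of the adjoint. In \cite{TosoYeAnderson} it is estimated by a singular value decomposition of adjoint snapshots, truncated at the exact rank $\ell$. Kramer and Singler \cite{KramerSingler} use POD of adjoint simulations to project large matrix Riccati equations. We borrow the idea of adjoint snapshots from these works. When $m>\ell$ a new difficulty appears: the Galerkin compression of a stable non-normal operator can be unstable, and the feedback then reacts to modes that do not exist.

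In this paper we address the four questions above. With weighted adjoint snapshots and a fine enough sampling, we prove that every rank $m\geq\ell$ works, under assumptions on the system that are necessary for the existence of any stabilizing feedback of finite rank (Theorem \ref{thm1} and Corollary \ref{cor1}). Theorem \ref{thm1} contains \cite[Theorem 1]{TWX}. With snapshots of the system itself, the literal extension of \cite[Theorem 1]{TWX} to damped wave equations is false (Proposition \ref{prop1}), but a large-rank version holds under additional assumptions (Theorem \ref{thm2}).

\medskip

Sections \ref{sec:setting} and \ref{sec:pod} describe the framework. The results are stated in Section \ref{sec:results} and the arguments are outlined in Section \ref{sec:strategy}. Section \ref{sec:podresults} studies the limits of the POD spaces, and Section \ref{sec:proofs} contains the proofs of the main results. Applications are given in Section \ref{sec:appl} and open questions in Section \ref{sec:ccl}. Appendix \ref{app} collects what we need on Riccati equations.

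\subsection{General setting and assumptions}\label{sec:setting}
Let $H$ and $U$ be real Hilbert spaces, complexified in spectral arguments, and let $A$ generate a $C_0$ semigroup $(S(t))_{t\geq0}$ on $H$. Domains carry their graph norms, and $\Pi_V$ is the orthogonal projection of $H$ onto a subspace $V$. We study
\begin{equation}\label{sys}
\dot y(t)=Ay(t)+Bu(t),
\end{equation}
where $B\in L(U,D(A^*)')$, so that $B^*\in L(D(A^*),U)$. Throughout, $B$ is \emph{admissible}: for some $p\in[1,+\infty)$, the operators $\Phi_tu=\int_0^tS(t-s)Bu(s)\,ds$ are bounded from $L^p(0,t;U)$ to $H$. Every bounded $B$ is admissible. Solutions of \eqref{sys} are continuous in $H$ (see \cite{Weiss}) and satisfy
\begin{equation}\label{weak}
\frac{d}{dt}\langle y,v\rangle=\langle y,A^*v\rangle+\langle u,B^*v\rangle\qquad\forall v\in D(A^*).
\end{equation}

Let $K\in L(H,U)$. Since $\Vert\Phi_tu\Vert\leq Ct^{1/p}\sup\Vert u\Vert$ for $t\leq1$, the contraction principle shows that the equation $y(t)=S(t)y(0)+\Phi_t(Ky)$ defines a $C_0$ semigroup $S_K(t)$, and that $K\mapsto S_K(t)$ is continuous in operator norm. Given $\omega\geq0$, we call $K$ \emph{$\omega$-stabilizing} if $\Vert S_K(t)\Vert\leq Ce^{-\omega't}$ for some $C>0$ and $\omega'>\omega$. Equivalently, $\Vert S_K(t)\Vert<e^{-\omega t}$ for some $t>0$. Hence the $\omega$-stabilizing feedbacks form an open subset of $L(H,U)$.

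We fix a target rate $\omega\geq0$ and a number $\sigma\geq\omega$, which will weight the snapshots. Our assumptions are the following.

\begin{enumerate}[label=$\bf (H_\arabic*)$]
\item\label{H1} $H=E\oplus F$, where $E$ and $F$ are closed, invariant under $S(t)$, and not necessarily orthogonal. The space $E$ has finite dimension $\ell$, the eigenvalues of $A_{|E}$ have real part at least $-\sigma$, and
$$
\Vert S(t)y\Vert\leq C_F\,e^{-\gamma t}\Vert y\Vert\qquad\forall y\in F\quad\forall t\geq0
$$
for some $C_F\geq1$ and $\gamma>\sigma$.
\item\label{H2} If $A^*\psi=\lambda\psi$ with $\psi\neq0$ and $\Real\lambda\geq-\omega$, then $B^*\psi\neq0$.
\end{enumerate}

If $\ell=0$ then the zero feedback (of rank $0$) is $\omega$-stabilizing, so we take $\ell\geq1$. We denote by $Q$ the projection onto $E$ along $F$, and we set
$$
E_*=F^\perp=\mathrm{Ran}\,Q^*.
$$
The space $E_*\subset D(A^*)$ plays for $A^*$ the role that $E\subset D(A)$ plays for $A$. Complex eigenvalues, multiple eigenvalues and Jordan blocks are allowed, and so are eigenvalues of real part $-\omega$. If $A$ has no eigenvalue of real part $-\omega$, we say that the system is \emph{noncritical}.

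\subsection{Proper Orthogonal Decomposition}\label{sec:pod}
We use $r\geq1$ uncontrolled trajectories $z^1,\dots,z^r$, of one of two kinds:
\begin{align*}
\text{\emph{adjoint snapshots}:}&\qquad z^j(t)=S(t)^*z_0^j,\quad z_0^j\in D(A^*);\\
\text{\emph{direct snapshots}:}&\qquad z^j(t)=S(t)z_0^j,\quad\ \, z_0^j\in D(A).
\end{align*}
The two kinds coincide when $A$ is selfadjoint. A \emph{sampling} is a sequence $0=t_0<t_1<\cdots$ tending to $+\infty$, and its \emph{mesh} is $\sup_k(t_k-t_{k-1})$. A POD space $\overline D_{n,m}$ of rank $m$ is a minimizer of
$$
\boxed{J(D)=\sum_{j=1}^r\sum_{k=1}^n(t_k-t_{k-1})\,e^{2\sigma t_k}\,\big\Vert z^j(t_k)-\Pi_Dz^j(t_k)\big\Vert^2}
$$
among the $m$-dimensional subspaces $D$ of the span of these snapshots. The minimizer need not be unique, and our statements hold for every choice. Direct snapshots with $r=1$, $\sigma=0$ and $t_k=kT$ give the POD spaces of \cite{TWX}.

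\subsection{Main results}\label{sec:results}
\paragraph{Reduced-order system and feedback.}
For a finite-dimensional subspace $V\subset D(A^*)$, the Galerkin operators $A_V\in L(V)$ and $B_V\in L(U,V)$ are defined by
$$
A_V^*=\Pi_VA^*_{|V},\qquad B_V^*=B^*_{|V}.
$$
Thus $A_V=\Pi_VA_{|V}$ if also $V\subset D(A)$, and $B_V=\Pi_VB$ if $B$ is bounded. For $\varepsilon\geq0$, consider on $V$ the Riccati equation
\begin{equation}\label{ric}
(A_V+\omega)^*P+P(A_V+\omega)-PB_VB_V^*P+\varepsilon\,\id=0.
\end{equation}
A symmetric solution $P$ is \emph{stabilizing} if $A_V+\omega-B_VB_V^*P$ is Hurwitz. There is at most one such solution. When it exists, we set
$$
\boxed{K_V(\varepsilon)=-B_V^*P\,\Pi_V\in L(H,U)}
$$
and we write $K_{n,m}(\varepsilon)$ when $V=\overline D_{n,m}$. Computing this feedback requires no knowledge of $E$, $F$ or $\ell$.

\paragraph{Adjoint snapshots.}

\begin{theorem}\label{thm1}
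Assume \ref{H1} and \ref{H2}, and take adjoint snapshots satisfying the Kalman condition
\begin{equation}\label{kalman}
\Span\{(A^*)^iQ^*z_0^j\ \mid\ 0\leq i<\ell,\ 1\leq j\leq r\}=E_*.
\end{equation}
Let $m\geq\ell$, and assume at least one of the following:
$$
\mathrm{(i)}\ \ \sigma>\omega,\qquad\qquad\mathrm{(ii)}\ \ C_F=1,\qquad\qquad\mathrm{(iii)}\ \ m=\ell.
$$
Then there exists $h_0>0$ with the following property. For every sampling of mesh at most $h_0$ whose snapshots $z^j(t_k)$, $k\geq1$, span a space of dimension at least $m$, there exists $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, the feedback $K_{n,m}(\varepsilon)$ is well defined and $\omega$-stabilizing for all $n$ larger than some $n_0$. Moreover:
\begin{itemize}
\item if the system is noncritical, this holds for all $\varepsilon\in[0,\varepsilon_0]$, with $n_0$ independent of $\varepsilon$;
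\item in cases $\mathrm{(ii)}$ and $\mathrm{(iii)}$, if the eigenvalues of $A_{|E}$ are real, $h_0$ may be any positive number.
\end{itemize}
\end{theorem}

\begin{remark}
Taking $A=A^*$, $B$ bounded, $\omega=\sigma=0$, $r=1$ and $t_k=kT$, case (ii) and the two final assertions give \cite[Theorem 1]{TWX}, for every $T>0$.
\end{remark}

\begin{remark}[On Condition \eqref{kalman}]
This is the controllability of a finite-dimensional pair with $r$ inputs. It holds on a dense open subset of $D(A^*)^r$ as soon as $r$ is at least the largest geometric multiplicity of the eigenvalues of $A_{|E}$. In particular, $r=m$ generic trajectories always suffice.
\end{remark}

In case (i), the assumptions on the system cannot be weakened.

\begin{corollary}\label{cor1}
Let $A$ generate a $C_0$ semigroup, let $B$ be admissible and let $\omega\geq0$. The following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
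\item some compact $K\in L(H,U)$ is $\omega$-stabilizing;
\item \ref{H1} and \ref{H2} hold for every $\sigma>\omega$ close enough to $\omega$;
\item some feedback $K_{n,m}(\varepsilon)$ built from adjoint snapshots is $\omega$-stabilizing.
\end{enumerate}
\end{corollary}

The equivalence of (a) and (b) is of a classical type (see \cite{JacobsonNett, Triggiani}). The point is that POD feedbacks apply to the whole class of systems so defined.

\paragraph{Direct snapshots.}
The analogue of \eqref{kalman} for direct snapshots, which is the condition used in \cite{TWX}, reads
\begin{equation}\label{kalmandirect}
\Span\{A^iQz_0^j\ \mid\ 0\leq i<\ell,\ 1\leq j\leq r\}=E.
\end{equation}
It is no longer sufficient when $A$ is not selfadjoint, whatever the rank.

\begin{proposition}\label{prop1}
Consider
$$
q_{tt}=q_{xx}+\tfrac72q-\tfrac32q_t+u(t)\sqrt{2/\pi}\,\sin x,\qquad q(t,0)=q(t,\pi)=0,
$$
in $H=H_0^1(0,\pi)\times L^2(0,\pi)$, with $\Vert(q,v)\Vert^2=\int_0^\pi(q_x^2+v^2)$. Take $\omega=0$, $\sigma\in[0,\frac12)$ and direct snapshots with $r=1$. Then \ref{H1} and \ref{H2} hold with $\ell=1$. Nevertheless, for every $m\geq1$ there is a nonempty open set of initial data $z_0\in D(A)$ that satisfy \eqref{kalmandirect} and have the following property: for every fine enough sampling, every $n$ large enough and every $\varepsilon\in[0,2]$, the operator $A+BK_{n,m}(\varepsilon)$ has an eigenvalue of positive real part.
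\end{proposition}

To obtain a positive result we let the rank depend on the initial data. We set
$$
\nu(A)=\sup\Big\{\limsup_{i\to+\infty}\Real\langle Ay_i,y_i\rangle\ \Big|\ y_i\in D(A),\ \Vert y_i\Vert=1,\ y_i\rightharpoonup0\Big\},
$$
where complex vectors are allowed. In Section \ref{sec:appl}, we have $\nu(A)=-\infty$ for convection-diffusion equations and $\nu(A)\leq0$ for damped wave equations.

\begin{theorem}\label{thm2}
Assume \ref{H1} and \ref{H2}, that the system is noncritical, that $B\in L(U,H)$ and that $D(A)=D(A^*)$. Assume that the eigenvalues of $A_{|E}$ have real part greater than $\nu(A)$, and that $\sigma>\omega$ or $\nu(A)<-\omega$. Take direct snapshots such that
\begin{equation}\label{spancond}
E_*\subset Z,\qquad\text{where}\quad Z=\overline{\Span}\{z^j(t)\ \mid\ t\geq0,\ 1\leq j\leq r\}.
\end{equation}
Then there is an integer $m_0\leq\dim Z$ with the following property. For every integer $m$ with $m_0\leq m\leq\dim Z$, there exist $h_0>0$ and $\varepsilon_0>0$ such that, for every sampling of mesh at most $h_0$, there exists $n_0$ for which $K_{n,m}(\varepsilon)$ is well defined and $\omega$-stabilizing whenever $n\geq n_0$ and $\varepsilon\in[0,\varepsilon_0]$.
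\end{theorem}

\begin{remark}[On Condition \eqref{spancond}]
For selfadjoint $A$, \eqref{spancond} is equivalent to \eqref{kalmandirect} (see the proof of Lemma \ref{lem:density}). When $\ell=1$ and the eigenvalue of $A_{|E}$ exceeds $-\omega$, it is necessary for the conclusion to hold for every bounded $B$ satisfying \ref{H2}. Indeed, if $E_*=\R\psi$ with $\psi\notin Z$, then $Bu=u\,(\psi-\Pi_Z\psi)$ satisfies \ref{H2}, while $B_V=0$ for every $V\subset Z$.
\end{remark}

\subsection{Strategy of the proof}\label{sec:strategy}
We first identify the limits, as $n\to+\infty$, of \emph{all} $m$ POD modes. For adjoint snapshots they span a space $V=E_*\oplus G$, where $G$ is a dominant eigenspace of the Gramian $W$ of the trajectories projected onto $E_*^\perp$. The convergence takes place in the graph norm, which is what allows $B$ to be unbounded.

We then show that $G$ carries no spurious instability. For continuous sampling, $W$ solves a Lyapunov equation. Since $G$ is invariant under $W$, this equation survives compression to $G$, and it forces the spectrum of $A_G$ into $\{\Real\lambda\leq-\sigma\}$. This is the mechanism behind the stability of balanced truncation \cite{PerneboSilverman}, used here with a single Gramian and modulo the unstable subspace. The gap $\sigma-\omega$ absorbs the sampling error.

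On $V$, the reduced and the true dynamics have the same component along $E_*$, although their components along $G$ may differ widely. The Riccati gain on $G$ is $\mathrm{O}(\varepsilon)$, and an energy estimate shows that this is small enough, even when some eigenvalues have real part $-\omega$.

For direct snapshots the limit space is $E\oplus G$, and the unstable component is no longer reproduced exactly. We show that the unstable spectral projection of the reduced model converges to $Q$ as $m\to+\infty$.

\section{Some results on POD}\label{sec:podresults}
We treat both kinds of snapshots at once. In this section, $(M,\cE,\cQ)$ stands for $(A^*,E_*,Q^*)$ or for $(A,E,Q)$. We assume \ref{H1}, and \eqref{kalman} or \eqref{kalmandirect} accordingly.

\subsection{The limit spaces}
We set
$$
x^j(t)=e^{\sigma t}z^j(t),\qquad w^j(t)=(\id-\Pi_\cE)x^j(t).
$$
We have $\id-\Pi_\cE=(\id-\Pi_\cE)(\id-\cQ)$ and $\Pi_\cE\in L(H,D(M))$. Hence $w^j$ is continuous with values in $D(M)$, and \ref{H1} gives
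\begin{equation}\label{decay}
\Vert(\id-\cQ)x^j(t)\Vert+\Vert w^j(t)\Vert_{D(M)}\leq Ce^{-(\gamma-\sigma)t}\Vert z_0^j\Vert_{D(M)}.
\end{equation}
We encode a sampling by the function $\kappa$ equal to $t_k$ on $(t_{k-1},t_k]$. If the mesh is at most $h$, then $t\leq\kappa(t)<t+h$. We also allow $\kappa=\id$, which we call continuous sampling. Let $\cL=L^2(0,+\infty;\R^r)$ and
$$
X_\kappa f=\sum_{j=1}^r\int_0^{+\infty}f_j(t)\,w^j(\kappa(t))\,dt,\qquad W_\kappa=X_\kappa X_\kappa^*,
$$
the adjoint being taken for the scalar product of $H$. By \eqref{decay}, $X_\kappa$ is Hilbert-Schmidt from $\cL$ to $D(M)$, so $W_\kappa$ is compact from $H$ to $D(M)$. Its rank is the dimension of the span of the vectors $w^j(\kappa(t))$. As an element of $L(H,D(M))$, $W_\kappa$ depends continuously on the initial data, and it tends to $W_\id$ as the mesh tends to $0$, by dominated convergence.

A \emph{dominant eigenspace} of dimension $d$ of a nonnegative compact operator is a space spanned by orthonormal eigenvectors associated with its $d$ largest eigenvalues, counted with multiplicity. When $\rank W_\kappa\geq m-\ell$, we define
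$$
\boxed{\cV_m(\kappa)=\big\{\cE\oplus G\ \mid\ G\text{ is a dominant eigenspace of }W_\kappa\text{ of dimension }m-\ell\big\}}
$$
Here $G\subset\cE^\perp\cap D(M)$. We endow the set of $m$-dimensional subspaces of $D(M)$ with the distance $\Vert\Pi_V-\Pi_{V'}\Vert_{L(H,D(M))}$. Subspaces converge for this distance if and only if they have $H$-orthonormal bases that converge in $D(M)$.

\begin{lemma}\label{lem:compact}
Let $W_i$ and $W$ be nonnegative selfadjoint operators on $H$, compact from $H$ to $D(M)$, with $W_i\to W$ in $L(H,D(M))$ and $\rank W\geq d$. Then $\rank W_i\geq d$ for $i$ large, and every sequence of dominant eigenspaces of dimension $d$ of the $W_i$ has a subsequence converging to a dominant eigenspace of $W$.

In particular, $\cV_m(\kappa)$ is compact. If $\rank W_\id\geq m-\ell$, then every neighborhood of $\cV_m(\id)$ contains $\cV_m(\kappa)$ for all samplings of small enough mesh.
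\end{lemma}

\begin{proof}
Let $k\leq d$. By the min-max principle, the $k$-th eigenvalue $\mu_{i,k}$ of $W_i$ tends to the $k$-th eigenvalue $\mu_k>0$ of $W$. Let $g_i$ be corresponding unit eigenvectors. Along a subsequence, $g_i\rightharpoonup g$ in $H$. By compactness, $g_i=\mu_{i,k}^{-1}W_ig_i$ converges to $\mu_k^{-1}Wg$ in $D(M)$. Thus $g_i\to g$ in $D(M)$ and $Wg=\mu_kg$. Orthonormality passes to the limit.
\end{proof}

\subsection{Convergence of the POD spaces}
Let $\chi$ be the characteristic polynomial of $(M+\sigma)_{|\cE}$. Its roots have nonnegative real part. We call $h>0$ \emph{non-aliasing} if no nonzero real solution of $\chi(d/dt)f=0$ has $\ell$ distinct zeros in a closed interval of length $2\ell h$.

Every small $h$ is non-aliasing. Indeed, by Rolle's theorem, $\ell$ zeros would force each of $f,f',\dots,f^{(\ell-1)}$ to vanish in the interval, which is impossible on short intervals once the Cauchy data are normalized. If the roots of $\chi$ are real, every $h$ is non-aliasing, as follows by applying Rolle's theorem to one factor of $\chi(d/dt)$ at a time.

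In this subsection we fix a sampling whose mesh is at most a non-aliasing $h$. Define $Y_n\in L(\cL,H)$ by
$$
Y_nf=\sum_{j=1}^r\int_0^{t_n}f_j(t)\,x^j(\kappa(t))\,dt.
$$
Then $J(D)$ is the squared Hilbert-Schmidt norm of $(\id-\Pi_D)Y_n$. Hence, when $\rank Y_n\geq m$, the space $\overline D_{n,m}$ is spanned by orthonormal left singular vectors $v_{n,1},\dots,v_{n,m}$ of $Y_n$, associated with its largest singular values $s_{n,1}\geq\dots\geq s_{n,m}$.

\begin{lemma}\label{lem:excite}
The number $\rho_n=\min\{\Vert Y_n^*\xi\Vert\mid\xi\in\cE,\ \Vert\xi\Vert=1\}$ tends to $+\infty$.
\end{lemma}

\begin{proof}
The quantity $\Vert Y_n^*\xi\Vert^2=\sum_j\int_0^{t_n}\langle x^j(\kappa(t)),\xi\rangle^2dt$ is nondecreasing in $n$, and the unit sphere of $\cE$ is compact. By Dini's theorem it suffices to prove divergence for a fixed $\xi\neq0$.

By the Kalman condition, $f(t)=\langle\cQ x^j(t),\xi\rangle$ is a nonzero solution of $\chi(d/dt)f=0$ for some $j$. In view of \eqref{decay}, it remains to show that $f\circ\kappa\notin L^2(0,+\infty)$. Set $\mathbf f=(f,\dots,f^{(\ell-1)})$. Since $h$ is non-aliasing, compactness and translation invariance give $c>0$ such that
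$$
\sum_{i=1}^\ell f(\tau_i)^2\geq c\,|\mathbf f(a)|^2
$$
whenever $\tau_1,\dots,\tau_\ell\in[a,a+2\ell h]$ satisfy $\tau_{i+1}-\tau_i\geq h$. For $a\geq0$ and $s\in(0,h)$, this applies to $\tau_i=\kappa(a+s+2(i-1)h)$. Integrating in $s$ yields
$$
\int_a^{a+2\ell h}f(\kappa(t))^2dt\geq ch\,|\mathbf f(a)|^2.
$$
As $\chi$ has no root of negative real part, $\mathbf f(2\ell hk)$ does not tend to $0$ as $k\to+\infty$. Summing over $a=2\ell hk$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:limit}
Assume that $\rank W_\kappa\geq m-\ell$. Then $\overline D_{n,m}$ is well defined for $n$ large, and its distance to $\cV_m(\kappa)$ tends to $0$.
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling.} The operators $X_n=(\id-\Pi_\cE)Y_n$ converge to $X_\kappa$ in $L(\cL,D(M))$. Let $N_n=Y_n^*\cE\subset\cL$. A unit vector $f_n\in N_n$ has the form $Y_n^*\xi_n$ with $\Vert\xi_n\Vert\leq1/\rho_n$. So $f_n\to0$ uniformly on bounded intervals, and therefore weakly in $\cL$. Since $X_\kappa$ is compact,
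$$
\delta_n=\Vert(X_n)_{|N_n}\Vert_{L(N_n,H)}\longrightarrow0.
$$

\emph{Step 2: singular values.} Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $W_\kappa$. For $\xi\in\cE$ and $g\in\cE^\perp$,
$$
\Vert Y_n^*(\xi+g)\Vert^2=\Vert Y_n^*\xi\Vert^2+2\langle X_nY_n^*\xi,g\rangle+\Vert X_n^*g\Vert^2\geq\tfrac12\rho_n^2\Vert\xi\Vert^2+\Vert X_n^*g\Vert^2-2\delta_n^2\Vert g\Vert^2.
$$
Let $1\leq i\leq m-\ell$. Letting $g$ range over a dominant eigenspace of $W_\kappa$ of dimension $i$, the min-max principle gives $\liminf s_{n,\ell+i}^2\geq\mu_i$. Conversely, $Y_n-X_n$ has rank at most $\ell$, so $s_{n,\ell+i}$ is at most the $i$-th singular value of $X_n$. Thus
$$
s_{n,\ell}\geq\rho_n\to+\infty,\qquad s_{n,\ell+i}^2\to\mu_i>0.
$$
In particular $\rank Y_n\geq m$ for $n$ large.

\emph{Step 3: singular vectors.} For $i\leq m$, write $v_{n,i}=s_{n,i}^{-1}Y_nf_{n,i}$ with $\Vert f_{n,i}\Vert=1$. The sequence
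$$
(\id-\Pi_\cE)v_{n,i}=s_{n,i}^{-1}X_nf_{n,i}
$$
is relatively compact in $D(M)$, and tends to $0$ if $i\leq\ell$. Hence every subsequence has a further subsequence along which $v_{n,i}\to v_i$ in $D(M)$ for all $i\leq m$. The $v_i$ are orthonormal and $v_1,\dots,v_\ell$ span $\cE$, so $v_i\perp\cE$ for $i>\ell$. For such $i$,
$$
s_{n,i}^2(\id-\Pi_\cE)v_{n,i}=X_nY_n^*v_{n,i}=X_nX_n^*v_{n,i}+X_nY_n^*\Pi_\cE v_{n,i}.
$$
The vector $Y_n^*\Pi_\cE v_{n,i}=s_{n,i}f_{n,i}-X_n^*v_{n,i}$ belongs to $N_n$ and is bounded. By Step 1, the last term tends to $0$. Therefore $W_\kappa v_i=\mu_{i-\ell}v_i$, and $\Span(v_1,\dots,v_m)\in\cV_m(\kappa)$.
\end{proof}

\subsection{Two properties of continuous sampling}

\begin{lemma}\label{lem:nospurious}
If $\cE\oplus G\in\cV_m(\id)$, then the eigenvalues of $\Pi_GM_{|G}$ have real part at most $-\sigma$.
\end{lemma}

\begin{proof}
Let $g\in G$. Since $g\perp\cE$ and $M\cE\subset\cE$, we have $\frac{d}{dt}\langle w^j,g\rangle=\langle(M+\sigma)w^j,g\rangle$. The integral $W_\id g=\sum_j\int_0^{+\infty}\langle w^j,g\rangle w^j\,dt$ converges in $D(M)$. Hence
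$$
2\langle(M+\sigma)W_\id g,g\rangle=\sum_j\int_0^{+\infty}\frac{d}{dt}\langle w^j,g\rangle^2dt=-\sum_j\langle w^j(0),g\rangle^2\leq0.
$$
The restriction $\Sigma$ of $W_\id$ to $G$ maps $G$ to itself and is positive definite. With $L=\Pi_G(M+\sigma)_{|G}$, the inequality reads $L\Sigma+\Sigma L^*\leq0$. If $L^*g=\lambda g$ for a complex $g\neq0$, it gives $2\,\Real\lambda\,\langle\Sigma g,g\rangle\leq0$.
\end{proof}

The next lemma is in the spirit of the convergence of POD expansions in stronger norms proved in \cite{Singler}.

\begin{lemma}\label{lem:density}
For direct snapshots, \eqref{spancond} implies \eqref{kalmandirect}. Under \eqref{kalmandirect}, we have $Z=E\oplus(Z\cap F)$, $\rank W_\id=\dim Z-\ell$, and every element of $\cV_m(\id)$ is contained in $Z$. If moreover $\dim Z=+\infty$ and $V_m\in\cV_m(\id)$ for each $m\geq\ell$, then every $v\in Z\cap D(A)$ is the limit in $D(A)$ of a sequence $v_m\in V_m$.
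\end{lemma}

\begin{proof}
The projection $Q$ is injective on $E_*=F^\perp$, so $QE_*=E$. Hence \eqref{spancond} gives $QZ=E$, which is \eqref{kalmandirect}.

Assume \eqref{kalmandirect} and let $\xi\perp Z$. The function $\langle Qx^j(t),\xi\rangle=-\langle(\id-Q)x^j(t),\xi\rangle$ decays exponentially and solves $\chi(d/dt)f=0$, so it vanishes. Thus $\xi\perp E$. This proves $E\subset Z$, and the three stated properties follow.

For the last assertion, the limits in $D(A)$ of sequences $v_m\in V_m$ form a closed subspace $\mathcal D$ of $D(A)$ containing $E$. The eigenvalues of $W_\id$ tend to $0$, so each eigenvector with a positive eigenvalue belongs to $V_m$ for $m$ large, and hence to $\mathcal D$. Expanding $f\in\cL$ along the right singular vectors and the kernel of $X_\id$, and using $X_\id\in L(\cL,D(A))$, we get $X_\id f\in\mathcal D$. Concentrating $f$ near a time $t$ gives $w^j(t)\in\mathcal D$, and so $z^j(t)\in\mathcal D$.

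Finally, the span of the vectors $z^j(t)$ is dense in $Z$, contained in $D(A)$ and invariant under the semigroup. Such a subspace is a core for the generator of the semigroup restricted to $Z$ (see \cite[Proposition II.1.7]{EngelNagel}). Hence $Z\cap D(A)\subset\mathcal D$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
Replacing $(A,\sigma,\gamma)$ with $(A+\omega,\sigma-\omega,\gamma-\omega)$ changes neither the POD spaces nor the feedbacks. We therefore assume in this section that $\omega=0$, and we write ``stabilizing'' for ``$0$-stabilizing''.

\subsection{Two preliminary lemmas}
For a given $m$, let $\cO$ be the set of pairs $(V,\varepsilon)$, with $V\subset D(A^*)$ of dimension $m$ and $\varepsilon\geq0$, such that $K_V(\varepsilon)$ is well defined and stabilizing.

\begin{lemma}\label{lem:open}
The map $(V,\varepsilon)\mapsto K_V(\varepsilon)\in L(H,U)$ is defined on an open set and is continuous. Consequently, $\cO$ is open.
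\end{lemma}

\begin{proof}
In orthonormal bases that converge in $D(A^*)$, the matrices of $A_V$ and $B_V$ converge, because $A^*$ and $B^*$ are bounded on $D(A^*)$. Stabilizing solutions of \eqref{ric} persist and vary continuously under such perturbations (see Appendix \ref{app}). The last assertion follows because the stabilizing feedbacks form an open set.
\end{proof}

\begin{lemma}\label{lem:stablepart}
Under \ref{H1}, there exists $C>0$ such that every solution of \eqref{sys} with a continuous control satisfies, for every $t>0$,
$$
\Vert(\id-Q)y\Vert_{L^2(0,t)}\leq C\big(\Vert y(0)\Vert+\Vert u\Vert_{L^2(0,t)}\big).
$$
\end{lemma}

\begin{proof}
The projection $Q$ extends to $D(A^*)'$. For $\theta\in\R$, set $\Gamma(\theta)=(i\theta-A_{|F})^{-1}(\id-Q)B$. Given $u_0\in U$, the function $e^{i\theta t}\Gamma(\theta)u_0$ solves $\dot y=Ay+(\id-Q)Be^{i\theta t}u_0$. Hence
$$
(e^{i\theta}-S(1))\,\Gamma(\theta)u_0=(\id-Q)\,\Phi_1(e^{i\theta\cdot}u_0).
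$$
The spectral radius of $S(1)_{|F}$ is less than $1$, so $\Gamma(\theta)$ is bounded in $L(U,H)$ uniformly in $\theta$.

Now extend $u$ by $0$ outside $(0,t)$. The function $s\mapsto(\id-Q)\Phi_su$ decays exponentially, and its Fourier transform is $\Gamma(\theta)\hat u(\theta)$. We conclude by Plancherel's theorem and the exponential decay of $S(s)(\id-Q)y(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1} and of Corollary \ref{cor1}}

\begin{lemma}\label{lem:key}
Assume \ref{H1} and \ref{H2}. Let $\cV$ be a compact set of $m$-dimensional spaces $V=E_*\oplus G\subset D(A^*)$, with $G\perp E_*$ and $A_G$ Hurwitz. Then $\cV\times(0,\varepsilon_0]\subset\cO$ for some $\varepsilon_0>0$. If the system is noncritical, then also $\cV\times\{0\}\subset\cO$.
\end{lemma}

\begin{proof}
The operator $A_V^*$ leaves $E_*$ invariant and coincides there with $A^*$. Hence $G$ is invariant under $A_V$, with restriction $A_G$, and the spectrum of $A_V$ is the union of those of $A_{|E}$ and $A_G$. An eigenvector of $A_V^*$ whose eigenvalue has nonnegative real part lies in $E_*$. By \ref{H2} and the Hautus test, $(A_V,B_V)$ is stabilizable.

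The stabilizing solution $P\geq0$ of \eqref{ric} thus exists for $\varepsilon>0$, and also for $\varepsilon=0$ in the noncritical case. Let $\varepsilon\leq1$ and $K=K_V(\varepsilon)$. Below, $C$ denotes constants independent of $V\in\cV$, of $\varepsilon$ and of $t$. Proposition \ref{prop:ric} in Appendix \ref{app} gives
\begin{equation}\label{smallgain}
\Vert P\Vert\leq C,\qquad\Vert Kg\Vert\leq C\varepsilon\Vert g\Vert\quad\forall g\in G.
\end{equation}

Let $y$ solve \eqref{sys} with $u=Ky$. We drive the reduced system with the same control:
$$
\dot\zeta=A_V\zeta+B_Vu,\qquad\zeta(0)=\Pi_Vy(0).
$$
By \eqref{weak}, $\frac{d}{dt}\langle y-\zeta,\psi\rangle=\langle y-\zeta,A^*\psi\rangle$ for every $\psi\in E_*$. This is a homogeneous linear differential equation for $\Pi_{E_*}(y-\zeta)$, with zero initial value. Therefore $y-\zeta\in E_*^\perp=F$ at all times, and in particular $\Pi_V(y-\zeta)\in G$. By \eqref{smallgain},
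$$
\Vert u-K\zeta\Vert=\Vert K\Pi_V(y-\zeta)\Vert\leq C\varepsilon\Vert y-\zeta\Vert.
$$
Moreover $y-\zeta=(\id-Q)y-(\id-Q)\zeta$, so Lemma \ref{lem:stablepart} gives
\begin{equation}\label{mismatch}
\int_0^t\Vert y-\zeta\Vert^2\leq C\Vert y(0)\Vert^2+C\int_0^t\big(\Vert\zeta\Vert^2+\Vert u\Vert^2\big).
\end{equation}
On the other hand, the Riccati equation yields
$$
\frac{d}{dt}\langle P\zeta,\zeta\rangle=-\varepsilon\Vert\zeta\Vert^2-\Vert u\Vert^2+\Vert u-K\zeta\Vert^2.
$$
Integrating and using $P\geq0$, we obtain
$$
\int_0^t\big(\varepsilon\Vert\zeta\Vert^2+\Vert u\Vert^2\big)\leq C\Vert y(0)\Vert^2+C\varepsilon^2\int_0^t\big(\Vert\zeta\Vert^2+\Vert u\Vert^2\big).
$$
If $0<\varepsilon\leq\varepsilon_0=\min(1,\frac1{2C})$, the last term is absorbed by the left-hand side. Then $\zeta$ and $u$ are square integrable on $(0,+\infty)$. If $\varepsilon=0$, then $u=K\zeta$, and $\zeta$ and $u$ decay exponentially because $P$ is stabilizing.

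In both cases, \eqref{mismatch} shows that $y\in L^2(0,+\infty;H)$. By Datko's theorem \cite[Theorem V.1.8]{EngelNagel}, a $C_0$ semigroup all of whose orbits are square integrable is exponentially stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $h_0$ be non-aliasing. If the snapshots of a sampling $\kappa$ span a space of dimension at least $m$, then $\rank W_\id\geq\rank W_\kappa\geq m-\ell$. If there is no such sampling, there is nothing to prove. We check that $A_G$ is Hurwitz for every $E_*\oplus G\in\cV_m(\kappa)$.

In case (i), Lemma \ref{lem:nospurious} shows that the eigenvalues of $A_G$ have real part at most $-\sigma<0$ when $E_*\oplus G\in\cV_m(\id)$. By Lemma \ref{lem:compact}, after decreasing $h_0$, the Hurwitz property holds on $\cV_m(\kappa)$ for every sampling of mesh at most $h_0$.

In case (ii), we have $G\subset E_*^\perp=F$. For $g\in G$, this gives $\langle S(t)^*g,g\rangle=\langle g,S(t)g\rangle\leq e^{-\gamma t}\Vert g\Vert^2$. Differentiating at $t=0$ yields $\langle A_G^*g,g\rangle\leq-\gamma\Vert g\Vert^2$. In case (iii), $G=\{0\}$. In these two cases $h_0$ has not been decreased, so it is arbitrary when the eigenvalues of $A_{|E}$ are real.

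Lemma \ref{lem:key} now applies to the compact set $\cV_m(\kappa)$. Let $I=\{\varepsilon\}$ with $\varepsilon\in(0,\varepsilon_0]$, or $I=[0,\varepsilon_0]$ in the noncritical case. The compact set $\cV_m(\kappa)\times I$ lies in the open set $\cO$. By Lemma \ref{lem:limit}, $\{\overline D_{n,m}\}\times I\subset\cO$ for $n$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Clearly (c) implies (a). To see that (b) implies (c), apply Theorem \ref{thm1} with $r=m=\ell$; the snapshots span a space of dimension at least $\ell$ by Lemma \ref{lem:excite}.

Assume (a). Since $K^*$ is compact, $s\mapsto S_K(s)^*K^*$ is continuous in operator norm, and hence so is $s\mapsto KS_K(s)$. By Ascoli's theorem, $y\mapsto KS_K(\cdot)y$ is compact from $H$ to $C([0,t];U)$. Composing with $\Phi_t$ shows that $S_K(t)-S(t)$ is compact. The two semigroups therefore have the same essential growth bound $\omega_{\mathrm{ess}}$, which is negative.

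For every $\sigma<-\omega_{\mathrm{ess}}$, the spectrum of $A$ in $\{\Real\lambda\geq-\sigma\}$ consists of finitely many eigenvalues of finite algebraic multiplicity, and the semigroup has growth bound less than $-\sigma$ on the complementary spectral subspace (see \cite[Corollary IV.2.11 and Theorem V.3.1]{EngelNagel}). This is \ref{H1}. Finally, if $A^*\psi=\lambda\psi$ with $\psi\neq0$ and $B^*\psi=0$, then \eqref{weak} gives $|\langle y(t),\psi\rangle|=e^{t\Real\lambda}|\langle y(0),\psi\rangle|$ along closed-loop solutions. Hence $\Real\lambda<0$, which is \ref{H2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
By the closed graph theorem, the graph norms of $A$ and $A^*$ are equivalent. For $V=E\oplus G\in\cV_m(\id)$, the space $E$ is invariant under $A_V$. Hence $G$ is invariant under $A_V^*$, with restriction $A_G^*$.

Assume first that $\dim Z=+\infty$, and choose any $V_m=E\oplus G_m\in\cV_m(\id)$ for each $m\geq\ell$. The following lemma adapts the argument that confines spectral pollution to the essential numerical range (see \cite{BMT}).

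\begin{lemma}\label{lem:resolvent}
Let $\theta>\nu(A)$ with $\theta\geq-\sigma$. There exists $c>0$ such that, for $m$ large,
$$
\Vert(A_{G_m}^*-\lambda)g\Vert\geq c\Vert g\Vert\qquad\text{for all complex }g\in G_m\text{ and all }\lambda\text{ with }\Real\lambda\geq\theta.
$$
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, there are unit vectors $g_m\in G_m$ and numbers $\lambda_m$ with $\Real\lambda_m\geq\theta$ such that $(A_{V_m}^*-\lambda_m)g_m\to0$. We may assume that $g_m\rightharpoonup g\in Z\cap E^\perp$, and that either $|\lambda_m|\to+\infty$ or $\lambda_m\to\lambda$. For $v\in Z\cap D(A)$, take $v_m\in V_m$ as in Lemma \ref{lem:density}. Then
$$
\langle g_m,(A-\bar\lambda_m)v_m\rangle=\langle(A_{V_m}^*-\lambda_m)g_m,v_m\rangle\longrightarrow0.
$$
If $|\lambda_m|\to+\infty$, dividing by $\lambda_m$ gives $\langle g,v\rangle=0$ for all such $v$, so $g=0$. If $\lambda_m\to\lambda$, then $g\perp(A-\bar\lambda)(Z\cap D(A))$. Since $\Real\lambda>-\gamma$, this range contains the invariant subspace $Z\cap F$. As $Z=E\oplus(Z\cap F)$, we again get $g=0$.

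Thus $g_m\rightharpoonup0$, while $\Real\langle Ag_m,g_m\rangle=\Real\lambda_m+\mathrm{o}(1)$. This contradicts $\theta>\nu(A)$.
\end{proof}

The operator $A_{G_m}$ is Hurwitz for $m$ large. This follows from Lemma \ref{lem:nospurious} if $\sigma>0$, and from Lemma \ref{lem:resolvent} with $\theta=0$ if $\nu(A)<0$.

\begin{lemma}\label{lem:projection}
For $m$ large there exists $Q_m\in L(H,E)$ such that
\begin{equation}\label{Qm}
Q_m=Q_m\Pi_{V_m},\qquad(Q_m)_{|E}=\id,\qquad Q_mA_{V_m}=AQ_m\ \text{ on }V_m,
\end{equation}
and $Q_m\to Q$ in operator norm.
\end{lemma}

\begin{proof}
Let $\Lambda\in L(E)$ be the adjoint of $A_{|E}$, and let $\Psi\in L(E,H)$ be the adjoint of $Q\in L(H,E)$. Then $\mathrm{Ran}\,\Psi=E_*$ and
$$
A^*\Psi=\Psi\Lambda,\qquad\Pi_E\Psi=\id_E,\qquad\Pi_EA^*=\Lambda\Pi_E.
$$
By \eqref{spancond}, $E_*\subset Z\cap D(A)$. Lemma \ref{lem:density} gives $\tilde\Psi_m\in L(E,V_m)$ converging to $\Psi$ in $L(E,D(A))$. Adding $\id_E-\Pi_E\tilde\Psi_m$, we may assume that $\Pi_E\tilde\Psi_m=\id_E$. The residual
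$$
R_m=A_{V_m}^*\tilde\Psi_m-\tilde\Psi_m\Lambda=\Pi_{V_m}\big(A^*(\tilde\Psi_m-\Psi)-(\tilde\Psi_m-\Psi)\Lambda\big)
$$
tends to $0$. It takes values in $G_m$, because $\Pi_ER_m=\Lambda-\Lambda=0$.

Consider the equation $A_{G_m}^*\Xi_m-\Xi_m\Lambda=-R_m$ for $\Xi_m\in L(E,G_m)$. In a complex basis in which $\Lambda$ is triangular, it is solved column by column by inverting $A_{G_m}^*-\lambda$ at the eigenvalues $\lambda$ of $\Lambda$. Apply Lemma \ref{lem:resolvent} with $\theta$ equal to the least real part of these eigenvalues. For $m$ large there is a unique solution, which is therefore real, and $\Vert\Xi_m\Vert\leq C\Vert R_m\Vert$.

The operator $\Psi_m=\tilde\Psi_m+\Xi_m$ satisfies $A_{V_m}^*\Psi_m=\Psi_m\Lambda$, $\Pi_E\Psi_m=\id_E$ and $\Psi_m\to\Psi$. We take $Q_m=\Psi_m^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The pair $(A_{|E},QB)$ is stabilizable by \ref{H2}, and $A_{|E}$ has no imaginary eigenvalue. Let $P_\infty\in L(E)$ be the stabilizing solution of its Riccati equation with $\varepsilon=0$. The feedback $K_\infty=-(QB)^*P_\infty Q$ is stabilizing. Indeed, in closed loop $Qy$ solves an autonomous Hurwitz system, and $(\id-Q)y$ solves an exponentially stable system with exponentially decaying input.

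For $m$ large, the same Riccati equation for the pair $(A_{|E},Q_mB)$ has a stabilizing solution $P_m$, and $P_m\to P_\infty$. By \eqref{Qm}, the restriction $P$ of $Q_m^*P_mQ_m$ to $V_m$ solves \eqref{ric} with $\varepsilon=0$.

This solution is stabilizing. To see it, note that $V_m\cap\ker Q_m$ is an $A_{V_m}$-invariant complement of $E$ in $V_m$. On this complement, the closed-loop operator coincides with $A_{V_m}$ and is similar to $A_{G_m}$. On the quotient by this complement, it induces $A_{|E}-Q_mB(Q_mB)^*P_m$. Both are Hurwitz. Therefore
$$
K_{V_m}(0)=-(Q_mB)^*P_mQ_m\longrightarrow K_\infty,
$$
and $K_{V_m}(0)$ is stabilizing for $m$ large. Since the sequence $(V_m)$ was arbitrary, there exists $m_0$ such that
\begin{equation}\label{inO}
\cV_m(\id)\times\{0\}\subset\cO\qquad\text{for }m_0\leq m\leq\dim Z.
\end{equation}

If $\dim Z<+\infty$, then \eqref{inO} holds with $m_0=\dim Z$. Indeed, $\cV_{m_0}(\id)=\{Z\}$, the operator $A_G$ is similar to $A_{|Z\cap F}$, and \eqref{Qm} holds with $Q_m=Q$ because $E_*\subset Z$. The argument above gives $K_Z(0)=K_\infty$.

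Now fix $m$ as in \eqref{inO}. Since $\cV_m(\id)$ is compact and $\cO$ is open, there are an open neighborhood $\mathcal N$ of $\cV_m(\id)$ and $\varepsilon_0>0$ such that $\mathcal N\times[0,\varepsilon_0]\subset\cO$. By Lemma \ref{lem:compact}, there is a non-aliasing $h_0$ such that $\cV_m(\kappa)\subset\mathcal N$ whenever the mesh is at most $h_0$. By Lemma \ref{lem:limit}, $\overline D_{n,m}\in\mathcal N$ for $n$ large.
\end{proof}

\subsection{Proof of Proposition \ref{prop1}}
The operator $A$ is a bounded perturbation of a skew-adjoint operator with compact resolvent, so $D(A)=D(A^*)$. Let $\phi_j=\sqrt{2/\pi}\sin jx$. The space $H$ is the orthogonal sum of the invariant planes $H_j=\Span((\phi_j,0),(0,\phi_j))$. The eigenvalues on $H_j$ solve $\lambda^2+\frac32\lambda+j^2-\frac72=0$. They are $1$ and $-\frac52$ for $j=1$, $-\frac12$ and $-1$ for $j=2$, and $-\frac34\pm i\sqrt{j^2-65/16}$ for $j\geq3$.

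The two eigenvectors in $H_j$ are asymptotically orthogonal as $j\to+\infty$. Hence \ref{H1} holds with $\gamma=\frac12$ and $E=\R e$, where $e=(\phi_1,\phi_1)/\sqrt2$. We have $E_*=\R(\frac52\phi_1,\phi_1)$, so \ref{H2} holds.

Let $L$ be an invariant subspace of dimension $m-1$, formed by planes $H_j$ with $j\geq3$ together with, if $m$ is even, one eigenline of $H_2$. The eigenvalues of $A$ on $V=E\oplus L$ are simple, so the trajectory of some $\bar z_0\in V$ spans $V$. For this initial datum, \eqref{kalmandirect} holds and $\cV_m(\id)=\{V\}$.

We have $L\perp E$, $B_Vu=ue/\sqrt2$, and $A_{|L}$ is Hurwitz. The stabilizing solution of \eqref{ric} is therefore block diagonal, and its entry on $E$ is the positive root of $2p-\frac12p^2+\varepsilon=0$. Writing $(q_1,v_1)$ for the orthonormal coordinates in $H_1$, we obtain
$$
K_V(\varepsilon)y=-k\,(q_1+v_1),\qquad k=1+\sqrt{1+\varepsilon/2}.
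$$
The plane $H_1$ is invariant under $A+BK_V(\varepsilon)$, which acts there by the matrix
$$
\begin{pmatrix}0&1\\ \frac52-k&-\frac32-k\end{pmatrix}.
$$
For $\varepsilon\in[0,2]$, its determinant is at most $\sqrt2-\frac32<0$. So $A+BK_V(\varepsilon)$ has a positive eigenvalue.

This eigenvalue is isolated, so an eigenvalue of positive real part persists under small bounded perturbations. By Lemma \ref{lem:open} and the compactness of $[0,2]$, there is an open neighborhood $\mathcal N$ of $V$ such that $A+BK_{V'}(\varepsilon)$ has such an eigenvalue for all $V'\in\mathcal N$ and $\varepsilon\in[0,2]$. By Lemma \ref{lem:compact}, for every $z_0$ close enough to $\bar z_0$ in $D(A)$ we have $\cV_m(\id)\subset\mathcal N$, and then $\cV_m(\kappa)\subset\mathcal N$ for every fine enough sampling. Lemma \ref{lem:limit} concludes the proof. \qed

\section{Applications}\label{sec:appl}
Let $\Omega\subset\R^d$ be a smooth bounded connected domain, and let $O\subset\Omega$ be open and nonempty.

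\paragraph{Damped wave equations.}
Consider
$$
q_{tt}=\Delta q+aq-bq_t+\chi_Ou,\qquad q_{|\partial\Omega}=0,
$$
in $H=H_0^1(\Omega)\times L^2(\Omega)$, with $\Vert(q,v)\Vert^2=\int_\Omega(|\nabla q|^2+v^2)$. Here $a,b\in L^\infty(\Omega)$, $b\geq0$, and $b$ is positive on some nonempty open set. We assume that the equation with $a=0$ and $u=0$ decays at an exponential rate $\gamma_0>0$. This is the case if $b$ has a positive lower bound on $\Omega$, and more generally under the geometric control condition of \cite{BLR}.

The potential is a compact perturbation of the generator. As in the proof of Corollary \ref{cor1}, \ref{H1} therefore holds for every $\sigma<\gamma_0$. The adjoint is
$$
A^*(\psi_1,\psi_2)=\big(-\psi_2+(-\Delta)^{-1}(a\psi_2),\ -\Delta\psi_1-b\psi_2\big),\qquad D(A^*)=D(A).
$$
An eigenvector satisfies $-\Delta\psi_1=(\lambda+b)\psi_2$ and $\Delta\psi_2+a\psi_2=\lambda(\lambda+b)\psi_2$. Since $B^*\psi=\chi_O\psi_2$, elliptic unique continuation gives \ref{H2}. Thus Theorem \ref{thm1} applies whenever $0\leq\omega<\sigma<\gamma_0$, for every potential $a$ and every control region $O$.

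No adjoint simulation is needed here. The bounded injective operator
$$
\mathcal J(q,v)=\big((-\Delta)^{-1}(bq+v),\ q\big)
$$
satisfies $A^*\mathcal J=\mathcal JA$ on $D(A)$. Hence $S(t)^*\mathcal J=\mathcal JS(t)$, $Q^*\mathcal J=\mathcal JQ$ and $\mathcal JE=E_*$. Applying $\mathcal J$ to direct snapshots satisfying \eqref{kalmandirect} thus produces adjoint snapshots satisfying \eqref{kalman}. In particular, solving one Poisson problem per snapshot removes the failure in Proposition \ref{prop1} when $\sigma>0$.

Finally, $\Real\langle A(q,v),(q,v)\rangle\leq\Vert a\Vert_\infty\Vert q\Vert_{L^2}\Vert v\Vert_{L^2}$, so $\nu(A)\leq0$ by Rellich's theorem. A nonzero imaginary eigenvalue would force $\int_\Omega b|\psi_2|^2=0$, which unique continuation excludes. If $0$ is not a Dirichlet eigenvalue of $\Delta+a$, then for small $\sigma$ all eigenvalues of $A_{|E}$ have positive real part. In that case Theorem \ref{thm2} applies for $0\leq\omega<\sigma$, under \eqref{spancond}.

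\paragraph{Convection-diffusion equations.}
Let $A=\Delta+\beta\cdot\nabla+a$ on $L^2(\Omega)$, with Dirichlet conditions and coefficients that are smooth on $\overline\Omega$. The semigroup is compact, so \ref{H1} holds for every $\sigma$. Take either an internal control on $O$ or a Dirichlet control on a nonempty open part of $\partial\Omega$. In the second case, $B^*$ is minus the normal derivative on that part. The trace inequality and analyticity give $\Vert B^*S(t)^*\Vert\leq Ct^{-3/4}$ for $t\leq1$, so $B$ is admissible for $p>4$.

In both cases, unique continuation gives \ref{H2} for every $\omega$. Theorem \ref{thm1} thus yields POD feedbacks with any prescribed decay rate. Moreover, $D(A)=D(A^*)$, and $\nu(A)=-\infty$ by G\aa rding's inequality and Rellich's theorem. For a noncritical system with internal control, Theorem \ref{thm2} therefore applies under \eqref{spancond}, even with $\sigma=\omega$. With $\sigma=\omega=0$, $r=1$ and $t_k=kT$, this is exactly the algorithm of \cite{TWX}, for $m$ large and $T$ small.

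\paragraph{Genericity of \eqref{spancond}.}
In both examples, $A$ is a relatively compact perturbation of a selfadjoint or skew-adjoint operator whose inverse belongs to a Schatten class. By Keldysh's theorem \cite[Chapter V]{GohbergKrein}, the generalized eigenvectors of such an operator span a dense subspace. The resolvent set is connected, so $Z$ is invariant under all resolvents, and hence under all Riesz projections.

Suppose that all geometric multiplicities are at most $r$; this holds with $r=1$ when $d=1$. The Kalman condition on each generalized eigenspace then defines a dense open subset of $D(A)^r$. By Baire's theorem, $Z=H$ for a dense $G_\delta$ set of initial data, and \eqref{spancond} holds for these data. Combined with Proposition \ref{prop1}, this also shows that $m_0$ in Theorem \ref{thm2} cannot be chosen independently of the initial data.

\section{Conclusion and perspectives}\label{sec:ccl}
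With weighted adjoint snapshots and suitable parameters, POD reduced-order Riccati feedback stabilizes every system with an admissible control operator that a compact feedback can stabilize, and overestimating the number of unstable modes does no harm. With direct snapshots, non-normality is a real obstruction at fixed rank. Under the assumptions of Theorem \ref{thm2}, increasing the rank overcomes it.

The following questions remain.
\begin{itemize}
\item The thresholds $h_0$, $n_0$ and $m_0$ come from compactness arguments, and the snapshots are assumed to be exact. Explicit bounds that account for discretization errors would be useful.
\item For damped wave equations, Theorem \ref{thm2} uses a weight $\sigma>\omega$, which may be arbitrarily close to $\omega$. We do not know whether one can take $\sigma=\omega$, nor whether that theorem extends to unbounded control operators.
\item By the principle of linearized stability, our feedbacks locally stabilize $\dot y=Ay+f(y)+Bu$ when $f:H\to H$ is locally Lipschitz and $f(y)=\mathrm{o}(\Vert y\Vert)$. The snapshots must then come from the linearized equation. The use of snapshots of the nonlinear equation is open.
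\end{itemize}

\appendix
\section{Appendix: an estimate in Riccati theory}\label{app}
Let $\mathsf A\in L(\R^m)$, $\mathsf B\in L(U,\R^m)$ and $\varepsilon\geq0$, and consider
\begin{equation}\label{ricapp}
\mathsf A^*P+P\mathsf A-P\mathsf B\mathsf B^*P+\varepsilon\,\id=0.
\end{equation}
We use the following classical facts (see \cite{LancasterRodman}). There is at most one stabilizing solution $P(\varepsilon)$. If $(\mathsf A,\mathsf B)$ is stabilizable, it exists for $\varepsilon>0$, and also for $\varepsilon=0$ when $\mathsf A$ has no imaginary eigenvalue. It is positive semidefinite and nondecreasing in $\varepsilon$.

At a stabilizing solution, the differential of \eqref{ricapp} with respect to $P$ is the Lyapunov operator of a Hurwitz matrix, which is invertible. By the implicit function theorem, the stabilizing solution persists under small perturbations of $(\mathsf A,\mathsf B,\varepsilon)$ and depends continuously on them.

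It is shown in \cite[Appendix A]{TWX}, in the absence of imaginary eigenvalues, that the gain on the stable modes tends to $0$ with $\varepsilon$. The next result gives a linear rate and allows imaginary eigenvalues.

\begin{proposition}\label{prop:ric}
Let $\mathcal K$ be a compact set of stabilizable pairs and let $\eta>0$. There exists $C>0$ with the following property. Let $(\mathsf A,\mathsf B)\in\mathcal K$, let $G$ be an $\mathsf A$-invariant subspace on which all eigenvalues have real part at most $-\eta$, and let $\varepsilon\in[0,1]$ be such that $P(\varepsilon)$ exists. Then
$$
\Vert P(\varepsilon)\Vert\leq C\qquad\text{and}\qquad\Vert P(\varepsilon)_{|G}\Vert\leq C\varepsilon.
$$
\end{proposition}

\begin{proof}
We have $0\leq P(\varepsilon)\leq P(1)$, and $P(1)$ is continuous on $\mathcal K$. This gives the first bound. It also shows that the Hurwitz matrix $\mathsf A_c=\mathsf A-\mathsf B\mathsf B^*P(\varepsilon)$ is uniformly bounded.

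Write \eqref{ricapp} as $\mathsf A_c^*P+P\mathsf A=-\varepsilon\,\id$ and restrict it to $G$. Then $X=P(\varepsilon)_{|G}$ satisfies
$$
\mathcal TX:=\mathsf A_c^*X+X\mathsf A_{|G}=-\varepsilon\,\id_{|G}.
$$
The operator $\mathcal T$ acts on $L(G,\R^m)$, whose dimension is at most $m^2$, and it is uniformly bounded. Each of its eigenvalues is the sum of an eigenvalue of $\mathsf A_c^*$ and an eigenvalue of $\mathsf A_{|G}$, and thus has real part at most $-\eta$. Hence $|\det\mathcal T|\geq\min(1,\eta)^{m^2}$. By Cramer's rule, $\mathcal T^{-1}$ is uniformly bounded, and the second bound follows.
\end{proof}

\end{document}
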